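\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sgn}{sgn}

\title{\LARGE \bf
A Short Proof of the Feasibility Theorem for Adaptive Prescribed Performance Tracking With Coupled Saturated Inputs
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
A vehicle with limited thrust can follow a reference closely only if its actuators are strong enough for the task. Gkesoulis, Vlachos, Fourlas, Bechlioulis, and Karras recently gave a sufficient condition on gains and saturation limits under which an adaptive prescribed performance controller keeps all signals bounded and the filtered errors inside their funnels. Their theorem concerns locally Lipschitz Euler--Lagrange dynamics whose inertia matrix has a positive definite symmetric part, with bounded disturbances and bounded reference position, velocity, and acceleration. This paper gives a short proof with the same hypotheses, constants, and conclusions. Each input level determines an inner funnel, and the excess of the error over that funnel has an immediate rate bound. Integration over the levels recovers the original Lyapunov function and yields a single linear differential inequality for it. The normalized error dynamics, the cancellation computation, and the invariant-set and first-exit arguments of the original proof are no longer needed.
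\end{abstract}

\section{INTRODUCTION}
\label{sec:introduction}

Underwater vehicles must track trajectories with poorly known hydrodynamics and thrusters that saturate. Prescribed performance control (PPC) \cite{BR2008} and funnel control \cite{IRS2002} deal with the uncertainty by raising the control effort as the error approaches a chosen envelope, and PPC has been applied to such vehicles \cite{BKHK2017}. Under saturation the effort cannot be raised at will, so a guarantee needs a further hypothesis. Typically this is a feasibility condition relating the plant, the envelope, and the input limits.

For fixed funnels, such conditions are available for linear multi-input multi-output (MIMO) systems \cite{HIR2010} and, under a componentwise hypothesis on the inverse inertia matrix, for Euler--Lagrange systems \cite{DasJagtap}. Radial feedback with a Euclidean input bound is analyzed in \cite{DongGuoBerger}. Other designs widen the funnel during saturation \cite{Berger2024,Trakas2024,Gkesoulis2025} or alter the reference \cite{Fotiadis2024,Gkesoulis2026}. The scheme of \cite{Ni2026} admits coupled inputs without a condition on the saturation level, but assumes a bounded-input bounded-state stable plant.

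The subject of this paper is Theorem~1 of Gkesoulis \emph{et al.} \cite{source}, which carries the adaptation law of \cite{Gkesoulis2025} over to coupled Euler--Lagrange dynamics. Its difficulty is that the inputs saturate one by one, whereas the inertia matrix mixes the channels and is only known to have a positive definite symmetric part. The proof in \cite{source}, the only one we know of, differentiates a weighted Lur'e-type integral along the normalized error dynamics and finds a cancellation among the resulting terms. It then constructs a sublevel set and proves its invariance by examining a first exit point.

We slice the same integral in the other direction. Channel $i$ requests an input larger than $u$ in magnitude exactly when its filtered error lies outside a scaled copy of the funnel. The excess over that copy is linear in the error magnitude and the funnel width, so its size and rate can be read off. Integration over $u$ multiplies these bounds by the applied input, which is the weight needed to exploit positive definiteness. The slicing is the classical layer-cake representation \cite{LiebLoss}, and superposition over thresholds is also familiar from Prandtl--Ishlinskii hysteresis models \cite{Krejci}.

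Under the assumptions and the feasibility condition of \cite{source}, we reprove its theorem in full, with three simplifications:
\begin{itemize}
\item Both bounds on the Lyapunov function and the bound on its rate have the form width times height. No normalized error is differentiated and no cancellation is used.
\item One linear differential inequality replaces the invariant set and the analysis of its boundary.
\item The closed loop is posed on a domain where the state bounds hold automatically, so the proof uses one time interval and no argument by contradiction.
\end{itemize}

Section~\ref{sec:problem} recalls the setting. Section~\ref{sec:main} contains the controller, the theorem, and the proof. Section~\ref{sec:comparison} identifies what is removed from and what is owed to \cite{source}, and Section~\ref{sec:conclusion} closes the paper.

\section{Problem Formulation}
\label{sec:problem}

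The model, assumptions, and controller are those of \cite{source}. Statements containing the index $i$ are meant for all $i=1,\ldots,m$. The norm $\|\cdot\|$ is Euclidean, and $x^+:=\max\{x,0\}$.

\subsection{System Dynamics}

The generalized position $\eta\in\mathbb R^m$ of the vehicle obeys
\begin{equation}
M(\eta,\dot\eta)\ddot\eta+C(\eta,\dot\eta)\dot\eta+N(t,\eta,\dot\eta)=\sat(\tau).
\label{eq:plant}
\end{equation}
Here $M$ and $C$ are the inertia and Coriolis matrices, $N$ accounts for all remaining forces, and $\tau\in\mathbb R^m$ is the requested input. The $i$th component of $\sat(\tau)$ is $\sgn(\tau_i)\min\{|\tau_i|,\tau_{i,\max}\}$, where $\tau_{i,\max}>0$.

\begin{assumption}
\label{as:regularity}
The maps $M$, $C$, and $N$ are continuous, and locally Lipschitz in $(\eta,\dot\eta)$. For each compact $Q\subset\mathbb R^{2m}$, the map $N$ is bounded on $[0,\infty)\times Q$.
\end{assumption}

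\begin{assumption}
\label{as:inertia}
At every state, $M_s:=(M+M^\top)/2$ is positive definite.
\end{assumption}

\begin{assumption}
\label{as:measurement}
The controller has access to $\eta$ and $\dot\eta$.
\end{assumption}

\begin{assumption}
\label{as:reference}
The reference $\eta_d:[0,\infty)\to\mathbb R^m$ is of class $C^2$, and $\eta_d$, $\dot\eta_d$, and $\ddot\eta_d$ are bounded.
\end{assumption}

\subsection{Control Problem}

Choose $A:=\operatorname{diag}(\alpha_1,\ldots,\alpha_m)$ with $\alpha_i>0$. The tracking error and the filtered error are
\begin{equation}
e:=\eta-\eta_d,\qquad s:=\dot e+Ae.
\label{eq:errors}
\end{equation}
The task is to keep all signals bounded and each $s_i$ inside a funnel $|s_i|<\rho_i$, without knowing $M$, $C$, or $N$. The width $\rho_i$ may grow while the $i$th input saturates.

\section{Main Results}
\label{sec:main}

\subsection{Control Design}

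\textit{Step 1:} Write $\Delta\tau:=\tau-\sat(\tau)$. With constants $\beta_i,\ell_i,\rho_{i,\infty}>0$, the funnel widths evolve according to
\begin{align}
\dot\rho_i&=-\beta_i(\rho_i-\rho_{i,\infty})+\ell_i|\Delta\tau_i|,
\label{eq:rho}\\
\rho_i(0)&>\max\{|s_i(0)|,\rho_{i,\infty}\}.
\label{eq:rho0}
\end{align}

\textit{Step 2:} Normalize the filtered errors by $\xi_i:=s_i/\rho_i$.

\textit{Step 3:} Take gains $k_i>0$ and an odd, strictly increasing $C^1$ bijection $T:(-1,1)\to\mathbb R$, and request
\begin{equation}
\tau_i=-k_iT(\xi_i).
\label{eq:control}
\end{equation}

\subsection{Stability and Performance Analysis}

Beyond elementary analysis, we use only the following standard fact \cite[Theorems 3.1 and 3.3]{Khalil}. Let $\Omega\subset\mathbb R^n$ be open, and let $f(t,x)$ be continuous on $[0,\infty)\times\Omega$ and locally Lipschitz in $x$. Then $\dot x=f(t,x)$ has a unique maximal solution in $\Omega$ for each $x(0)\in\Omega$. If this solution stays in a compact subset of $\Omega$, it exists for all $t\ge0$.

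\begin{theorem}[Gkesoulis et al. \cite{source}]
\label{thm:main}
Let Assumptions~\ref{as:regularity}--\ref{as:reference} hold, and close the loop around \eqref{eq:plant} with \eqref{eq:rho}--\eqref{eq:control}.

\textit{Auxiliary quantities:} Fix $\Lambda_i>0$, $\varepsilon_i\in(0,1)$, and finite upper bounds $\bar\eta_{d,i}$ and $\bar{\dot\eta}_{d,i}$ for $|\eta_{d,i}|$ and $|\dot\eta_{d,i}|$. Put
\begin{align*}
G_s&:=(M^{-1}+M^{-\top})/2,\\
H&:=-M^{-1}(C\dot\eta+N)-\ddot\eta_d+A(\dot\eta-\dot\eta_d),\\
\bar\rho_i&:=\max\{\rho_i(0),\ \rho_{i,\infty}+\ell_i\Lambda_i/\beta_i\},\\
a_i&:=\beta_i(\bar\rho_i-\rho_{i,\infty}),\\
\bar e_i&:=|e_i(0)|+\bar\rho_i/\alpha_i,\qquad
\bar v_i:=\bar\rho_i+\alpha_i\bar e_i.
\end{align*}
Let $S$ be the box of all $(\eta,\dot\eta)$ with $|\eta_i|\le\bar\eta_{d,i}+\bar e_i$ and $|\dot\eta_i|\le\bar{\dot\eta}_{d,i}+\bar v_i$. With the vectors $\bar\rho:=(\bar\rho_i)$ and $a:=(a_i)$, set
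\begin{align*}
D^\Lambda&:=\sup_{t\ge0}\max_{(\eta,\dot\eta)\in S}
\frac{\|H(t,\eta,\dot\eta)\|+\|a\|}{\lambda_{\min}(G_s(\eta,\dot\eta))},\\
\widehat V_0&:=\sum_{i=1}^m\rho_i(0)k_i|\xi_i(0)|\,T(|\xi_i(0)|),\\
C^\Lambda&:=\max\{\widehat V_0,\ \|\bar\rho\|D^\Lambda\}.
\end{align*}

\textit{Feasibility condition:} Suppose that
\begin{align}
k_iT(\varepsilon_i/2)&>\frac{2C^\Lambda}{\rho_{i,\infty}\varepsilon_i},
\label{eq:F1}\\
\tau_{i,\max}&>\max\left\{k_iT(\varepsilon_i)-\Lambda_i,\
\frac{2C^\Lambda}{\rho_{i,\infty}\varepsilon_i}\right\}.
\label{eq:F2}
\end{align}
Then the closed loop has a unique solution on $[0,\infty)$, with the following properties for all $t\ge0$.

\textit{(i) Boundedness and prescribed performance:} Every closed-loop signal is bounded, $|\xi_i(t)|<1$, $|s_i(t)|<\rho_i(t)$, and
\begin{equation}
|T(\xi_i(t))|<\frac{\tau_{i,\max}+\Lambda_i}{k_i}.
\label{eq:resT}
\end{equation}

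\textit{(ii) Adaptive performance bounds:} With $\bar\Delta_i:=\sup_{r\ge0}|\Delta\tau_i(r)|$,
\begin{align}
\rho_i(t)\le{}&\rho_{i,\infty}+(\rho_i(0)-\rho_{i,\infty})e^{-\beta_it}\nonumber\\
&+\frac{\ell_i}{\beta_i}\bar\Delta_i\,(1-e^{-\beta_it}).
\label{eq:resrho}
\end{align}

\textit{(iii) Position tracking bounds:}
\begin{gather}
|e_i(t)|\le|e_i(0)|e^{-\alpha_it}+\int_0^te^{-\alpha_i(t-r)}\rho_i(r)\,dr,
\label{eq:rese}\\
\limsup_{t\to\infty}|e_i(t)|\le\frac1{\alpha_i}
\left(\rho_{i,\infty}+\frac{\ell_i}{\beta_i}\bar\Delta_i\right).
\label{eq:reslim}
\end{gather}
\end{theorem}

\begin{proof}
Assumption~\ref{as:inertia} makes $M$ invertible and $G_s=M^{-1}M_sM^{-\top}$ positive definite. As $S$ is compact, $D^\Lambda$ is finite by Assumptions~\ref{as:regularity} and~\ref{as:reference}. Put $z:=-\sat(\tau)$, so that $z_i$ has the sign of $s_i$. In the variables $(e,s,\rho)$, the closed loop consists of \eqref{eq:rho} and
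\begin{equation}
\dot e=s-Ae,\qquad \dot s=H-M^{-1}z.
\label{eq:loop}
\end{equation}
On the set where all $|s_i|<\rho_i$, its right-hand side is continuous, and locally Lipschitz in $(e,s,\rho)$.

\textit{1) The total excess.} On that set, and for input levels $0<u<\tau_{i,\max}$, define
\begin{equation}
\begin{aligned}
g_i(u)&:=|s_i|-\rho_i\,T^{-1}(u/k_i),\\
V&:=\sum_{i=1}^m\int_0^{\tau_{i,\max}}g_i(u)^+\,du.
\end{aligned}
\label{eq:V}
\end{equation}
By \eqref{eq:control}, $g_i(u)$ has the sign of $|\tau_i|-u$. The $i$th integrand is therefore positive exactly for $u<|z_i|$, and it never exceeds $|s_i|$. For $u<u_i:=\min\{k_iT(\varepsilon_i/2),\tau_{i,\max}\}$, it is at least $|s_i|-\rho_i\varepsilon_i/2$. Multiplying widths by heights gives
\begin{equation}
u_i\rho_i\,(|\xi_i|-\varepsilon_i/2)\le V\le z^\top s.
\label{eq:sandwich}
\end{equation}
Conditions \eqref{eq:F1} and \eqref{eq:F2} imply $u_i>2C^\Lambda/(\rho_{i,\infty}\varepsilon_i)$. So, whenever $V\le C^\Lambda$ and $\rho_i\ge\rho_{i,\infty}$,
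\begin{equation}
|\xi_i|\le\delta_i:=\frac{\varepsilon_i}{2}+\frac{C^\Lambda}{u_i\rho_{i,\infty}}<\varepsilon_i.
\label{eq:delta}
\end{equation}
This applies at $t=0$, where $V\le z^\top s\le\widehat V_0\le C^\Lambda$.

\textit{2) State bounds.} The initial state thus lies in the open set $\Omega:=\{(e,s,\rho):|s_i|<\varepsilon_i\rho_i\text{ for all }i\}$. Take the maximal solution \emph{in $\Omega$}, defined on $[0,t_{\max})$. On this whole interval, \eqref{eq:F2} gives
\begin{equation}
|\tau_i|<k_iT(\varepsilon_i)<\tau_{i,\max}+\Lambda_i,
\label{eq:tau}
\end{equation}
so $|\Delta\tau_i|\le\Lambda_i$. The variation-of-constants formulas
\begin{align}
\rho_i(t)={}&\rho_{i,\infty}+(\rho_i(0)-\rho_{i,\infty})e^{-\beta_it}\nonumber\\
&+\ell_i\int_0^te^{-\beta_i(t-r)}|\Delta\tau_i(r)|\,dr,
\label{eq:vocrho}\\
e_i(t)={}&e_i(0)e^{-\alpha_it}+\int_0^te^{-\alpha_i(t-r)}s_i(r)\,dr,
\label{eq:voce}
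\end{align}
and $\dot e_i=s_i-\alpha_ie_i$ then yield, in turn,
\begin{equation}
\rho_{i,\infty}\le\rho_i\le\bar\rho_i,\ \
|s_i|\le\bar\rho_i,\ \
|e_i|\le\bar e_i,\ \
|\dot e_i|\le\bar v_i.
\label{eq:bounds}
\end{equation}
In particular, $(\eta,\dot\eta)\in S$, and $\dot\rho_i\ge-a_i$ by \eqref{eq:rho}.

\textit{3) A linear inequality.} If $g_i(u)>0$, then $s_i\ne0$, and $0<T^{-1}(u/k_i)<1$ shows that the time derivative satisfies
\begin{equation}
\dot g_i(u)\le\sgn(s_i)\,\dot s_i+a_i.
\label{eq:gdot}
\end{equation}
The integrand $g_i(u)^+$ is locally Lipschitz in $t$, uniformly in $u$, and is differentiable at $t$ for every $u\ne|\tau_i(t)|$. By dominated convergence, $V$ may be differentiated under the integral sign at every $t$. Integrate \eqref{eq:gdot} over $0<u<|z_i|$, sum over $i$, and insert \eqref{eq:loop}. With the continuous nonnegative functions $\lambda:=\lambda_{\min}(G_s(\eta,\dot\eta))$ and $\kappa:=\lambda\|z\|/\|\bar\rho\|$, this gives
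\begin{align}
\dot V&\le z^\top H-z^\top G_sz+\|a\|\,\|z\|\nonumber\\
&\le\lambda\|z\|\,(D^\Lambda-\|z\|)\ \le\ \kappa\,(C^\Lambda-V).
\label{eq:linear}
\end{align}
The last step uses $\|\bar\rho\|D^\Lambda\le C^\Lambda$ and $V\le z^\top s\le\|\bar\rho\|\,\|z\|$. Hence $(V-C^\Lambda)\exp\int_0^t\kappa$ is nonincreasing, and $V\le C^\Lambda$ on $[0,t_{\max})$.

\textit{4) Conclusions.} By \eqref{eq:delta} and \eqref{eq:bounds}, the solution stays in the compact subset of $\Omega$ given by $|e_i|\le\bar e_i$, $|s_i|\le\delta_i\rho_i$, and $\rho_{i,\infty}\le\rho_i\le\bar\rho_i$. So $t_{\max}=\infty$, and \eqref{eq:delta}, \eqref{eq:tau}, and \eqref{eq:bounds} prove (i). The rates $\dot\rho$, $\dot s$, and $\ddot\eta$ are bounded too, since $H$ and $M^{-1}$ are bounded for $(\eta,\dot\eta)\in S$. Putting $|\Delta\tau_i|\le\bar\Delta_i$ in \eqref{eq:vocrho} gives \eqref{eq:resrho}, and putting $|s_i|<\rho_i$ in \eqref{eq:voce} gives \eqref{eq:rese}. Finally, substitute \eqref{eq:resrho} into \eqref{eq:rese}. The convolution of two decaying exponentials tends to zero, which leaves \eqref{eq:reslim}.
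\end{proof}

\begin{remark}
The proof gives the explicit bound $|\xi_i|\le\delta_i<\varepsilon_i$, which is sharper than \eqref{eq:resT}. It also remains valid for $\ell_i=0$. Setting $\ell_i=0$ does not enlarge $\bar\rho_i$, $a_i$, $S$, or $C^\Lambda$, so it preserves \eqref{eq:F1} and \eqref{eq:F2}. A design that satisfies this feasibility condition therefore keeps its filtered errors inside the funnels even with the adaptation turned off. Cases in which adaptation is indispensable lie outside Theorem~\ref{thm:main}, and we make no claim about them.
\end{remark}

\section{Comparison With the Original Proof}
\label{sec:comparison}

The controller is unchanged, so we refer to \cite{source} for simulations and experiments and compare only the proofs.

\subsection{What Is Removed}

Three parts of the original argument are not needed.

First, \cite[(25), (27), (28)]{source} derives the dynamics of $\xi$, which contain $\dot\rho$. Differentiating the weights of the Lyapunov function produces a second family of $\dot\rho$ terms. In \cite[(38)--(41)]{source} the two families are combined, the adaptation law is substituted, and its two parts are estimated separately. Here $\rho_i$ appears once in $g_i(u)$, with a constant coefficient in $(-1,0)$, and \eqref{eq:gdot} replaces that computation. It also shows why adaptation does no harm: widening a funnel can only decrease an excess.

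Second, \cite[(31), (34), (35)]{source} introduces thresholds $\theta_i^\Lambda$, an intermediate level $c_\Lambda>C^\Lambda$, and a sublevel set with two kinds of boundary. Exit through each kind is then excluded, using the strict margin in $c_\Lambda$ for the level surface \cite[(43)--(45)]{source}. Inequality \eqref{eq:linear} holds at all times and is simply integrated.

Third, the original proof obtains its state bounds on a subinterval of the interval of existence, and must then show that the two intervals coincide. We follow the usual PPC pattern of a maximal solution in an open set \cite{BR2014}, but choose the set so that \eqref{eq:tau} holds throughout it.

\subsection{What Is Retained}

The Lyapunov function is that of \cite{source}. Let $\phi_i(r):=\min\{k_iT(r),\tau_{i,\max}\}$ for $0\le r<1$. The $i$th term of \eqref{eq:V} is the area under the graph of $\sigma\mapsto\phi_i(\sigma/\rho_i)$ on $[0,|s_i|]$, computed by horizontal slices. Vertical slices give the original expression
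\begin{equation*}
V=\sum_{i=1}^m\rho_i\int_0^{|\xi_i|}\phi_i(r)\,dr,
\end{equation*}
from which $\nabla_sV=z$. The state bounds \eqref{eq:bounds}, the use of the point $\varepsilon_i/2$, the bound $V\le\|\bar\rho\|\,\|z\|$, and the estimate of $\dot V$ by a quadratic in $\|z\|$ also come from \cite{source}. All of them were proved above rather than quoted.

There is a reason to keep this function. For a constant skew-symmetric matrix $J$, replace $M$, $C$, and $N$ by $\tilde M:=(M^{-1}+J)^{-1}$, $\tilde MM^{-1}C$, and $\tilde MM^{-1}N$. The assumptions still hold, and $G_s$, $H$, and all constants of Theorem~\ref{thm:main} are unchanged. Now let $W(s,\rho)$ be any $C^1$ function chosen independently of $J$, fix a time and a state, and put $w:=\nabla_sW$ there. The choice $J=c\,(zw^\top-wz^\top)$ changes $\dot W$ at that point by
\begin{equation*}
-w^\top Jz=c\,\big(\|w\|^2\|z\|^2-(w^\top z)^2\big).
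\end{equation*}
This tends to $+\infty$ with $c$ unless $w$ and $z$ are linearly dependent. Thus $\dot W$ can have a pointwise upper bound in terms of the data of the theorem only where $\nabla_sW$ and $\nabla_sV$ are parallel.

\section{Conclusion}
\label{sec:conclusion}

We reproved the tracking theorem of \cite{source} under its original assumptions and feasibility condition. Writing the Lyapunov function as the total excess of the filtered errors over a family of inner funnels reduces the core of the proof to three width-times-height estimates and one linear differential inequality.

\end{document}
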